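# Divergence and sharp step-size orders for inertial Tseng-type methods with J-Lipschitz monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial Mann-type Tseng method of Sunthrayuth, Muangchoo, Jolaoso and Oyewole for monotone operators satisfying $\|Fx-Fy\|\le L\|Jx-Jy\|$, where $J$ is the duality mapping. This class contains their non-Lipschitz test operator on $L_{5/4}$. Let $1<p<2$, and suppose that the inertial factor and the sum $\alpha_n+\beta_n$ of the Mann parameters are constant. We show that in $\ell_p$ and $L_p$ every step-size sequence with a positive limit fails on some problem of the class: the iterates tend to infinity although $0$ is a solution. In $\ell_p^d$ the critical constant step-size has order $1/(Ld)$ as $d\to\infty$. For vanishing step-sizes, a small multiple of $1/(L\log(2/\alpha_n))$ gives strong convergence to the minimum-norm solution in $L_p$ and $\ell_2(L_p)$. Nonincreasing step-sizes, bounded by $1/L$ and eventually above a large multiple of this quantity, allow unbounded iterates in $\ell_2(L_p)$ and destroy every a priori bound in $L_p$.

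**Keywords** Banach space · Variational inequality problem · Tseng's extragradient method · Duality mapping · Lower bound · Minimum-norm

## 1 Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and an operator $F:E\to E^*$. The *variational inequality problem* (VIP) asks for $x\in C$ with
$$\langle y-x,Fx\rangle\ge0,\qquad\forall y\in C. \tag{1}$$
We write $S$ for the set of its solutions.

In a Hilbert space, Tseng's method [14] handles monotone $L$-Lipschitz operators with any constant step-size below $1/L$. Shehu [11] gave a Halpern-type version in 2-uniformly convex and uniformly smooth spaces. In the same spaces, Sunthrayuth et al. [13] proposed the scheme
$$\begin{cases}Jw_n=(1-\theta_n)Jx_n+\theta_nJx_{n-1},\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nFw_n),\\ Jz_n=Jy_n-\lambda_n(Fy_n-Fw_n),\\ Jx_{n+1}=(1-\alpha_n-\beta_n)Jw_n+\beta_nJz_n,\qquad n\ge1,\end{cases} \tag{2}$$
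for the minimum-norm solution of a pseudo-monotone VIP. Here $J$ is the normalized duality mapping and $\Pi_C$ is the generalized projection. Their step-sizes follow the adaptive rule of Liu and Yang [9], and their proofs rely on $\lim\lambda_n>0$.

The one non-Hilbert test problem in [13], Example 4.4, has the operator
$$Fx=4Jx+J(1+\sin\pi s)\qquad\text{on }L_{5/4}[0,1]. \tag{3}$$
It is described there as uniformly continuous, but this is true only on bounded sets. Indeed, a homogeneous uniformly continuous map is Lipschitz, whereas in $L_p$, $p<2$, the quantity $\|J(f+tg)-Jf\|$ has order $t^{p-1}$ as $t\downarrow0$ when $f,g$ are nonzero with disjoint supports. What (3) does satisfy is
$$\|Fx-Fy\|\le L\|Jx-Jy\|,\qquad\forall x,y\in E. \tag{4}$$
We call such operators *$J$-Lipschitz*. In Hilbert spaces (4) is Lipschitz continuity. In smooth 2-uniformly convex spaces it holds for every Lipschitz operator.

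Several other relaxations of Lipschitz continuity have been studied. Adaptive methods for non-Lipschitz or locally Lipschitz operators in Euclidean and Hilbert spaces appear in [10, 16]. In Bregman geometry, the closest conditions we know are the Bregman continuity of Antonakopoulos et al. [3] and the relative Lipschitzness of Cohen et al. [5]. Both permit constant step-sizes. Sharp step-size results such as [12] concern the value of a constant for Lipschitz operators. These works do not decide the following question.

*Can the Lipschitz assumption for (2) be weakened to (4), and with which step-sizes?*

We answer it for monotone operators and $1<p<2$. In the negative statements below, $\theta_n$ and $\alpha_n+\beta_n$ are constant, as they are for Algorithm 2 in Examples 4.1–4.4 of [13].

- In $\ell_p$ and $L_p$, no step-size sequence with a positive limit works for the whole class (Theorem 3.5).
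- In $\ell_p^d$, the critical constant step-size has order $1/(Ld)$ for large $d$ (Theorems 3.5 and 3.9).
- In $\ell_2(L_p)$, the critical order of nonincreasing step-sizes bounded by $1/L$ is $1/(L\log(1/\alpha_n))$. In $L_p$ itself a small multiple of this order gives convergence, and a large multiple destroys the a priori bound on the iterates (Theorems 3.6 and 3.9).

Section 2 collects auxiliary facts. Section 3 contains the counterexamples and the matching convergence theorem. Section 4 returns to (3) and gives a pseudo-monotone counterexample in dimension three.

## 2 Preliminaries

Throughout, $1<p<2$, $q=p/(p-1)$ and $j(s)=|s|^{p-2}s$. We write $L_p=L_p[0,1]$, and $\ell_2(L_p)$ is the $\ell_2$-sum of countably many copies of $L_p$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$.

The space $E$ is always smooth and 2-uniformly convex, as are $\ell_p^d$, $\ell_p$, $L_p$ and $\ell_2(L_p)$. Then $J:E\to E^*$ is bijective. In the first three spaces, $Jx=\|x\|^{2-p}j(x)$.

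The Lyapunov function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{5}$$
There is $c\in(0,1]$ such that
$$c\|x-y\|^2\le\phi(x,y)\le c^{-1}\|Jx-Jy\|^2,\qquad c\|x-y\|\le\|Jx-Jy\|. \tag{6}$$
The first inequality is in [17]. The others follow from it and from $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

**Lemma 2.1** ([1, 7])

(i) *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle y'-y,Jx-Jy\rangle\le0$ for all $y'\in C$.*

(ii) *The function $u\mapsto\phi(x,J^{-1}u)$ is convex, and $\phi(x,J^{-1}u)\le\phi(x,J^{-1}(u+h))+2\langle x-J^{-1}u,h\rangle$.*

(iii) *If $F$ is monotone and hemicontinuous, then $S=\{x\in C:\langle y-x,Fy\rangle\ge0\ \forall y\in C\}$. In particular, $S$ is closed and convex.*

We call $E$ *quasi-symmetric* if $\phi(x,y)\le K\phi(y,x)$ for some $K\ge1$ and all $x,y$. In the language of [4], the squared norm has a positive symmetry coefficient.

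**Lemma 2.2** *The spaces $\ell_p^d$, $\ell_p$, $L_p$ and $\ell_2(L_p)$ are quasi-symmetric. In a quasi-symmetric space, $J$ is $(1/K)$-Hölder continuous on bounded sets.*

*Proof* Put $\Delta(s,t)=|s|^p/p-sj(t)+|t|^p/q$. The ratio $\Delta(s,t)/\Delta(t,s)$ is homogeneous of degree zero, is continuous off the diagonal, and tends to $1$ at nonzero diagonal points. Hence it is bounded. For nonzero $x,y$ in the first three spaces,
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\int\Delta\Big(\frac{x}{\|x\|},\frac{y}{\|y\|}\Big).$$
Since $\phi$ is additive over $\ell_2$-sums, the first assertion follows.

For a unit vector $h$, the function $f(t)=\phi(y+th,y)$ satisfies $tf'(t)=f(t)+\phi(y,y+th)\ge(1+1/K)f(t)$. So $f(t)/t^{1+1/K}$ is nondecreasing, and $\phi(x,y)=O(\|x-y\|^{1+1/K})$ on bounded sets. By (5), $2\langle h,Jx-Jy\rangle\le\phi(x+h,y)$ for every $h$. Take the supremum over $\|h\|=\|x-y\|$. □

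The next lemma is a two-step form of a lemma of Xu [18].

**Lemma 2.3** *Let $a_n\ge0$, $0\le\theta_n\le b<1$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. If*
$$a_{n+1}\le(1-\alpha_n)\big((1-\theta_n)a_n+\theta_na_{n-1}\big)+\alpha_n\delta_n,$$
*then $a_n\to0$.*

*Proof* Fix $\delta>0$ and put $m_n=\max\{a_n-\delta,a_{n-1}-\delta,0\}$. For large $n$ we have $a_{n+1}-\delta\le(1-\alpha_n)m_n$, so $m_{n+1}\le m_n$. A second application of the recursion gives $m_{n+2}\le(1-(1-b)\alpha_n)m_n$. The sum of the $\alpha_n$ over one of the two parities diverges, so $m_n\to0$. □

## 3 Main results

We use the following assumptions on the problem.

(A1) $C$ is nonempty, closed and convex, and $S\ne\emptyset$.

(A2) $F$ is monotone on $E$.

(A3) $F$ satisfies (4) with constant $L>0$.

The parameters always satisfy (C1) below. The counterexamples also use (C2).

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Moreover, $a<\beta_n<1-\alpha_n$ and $0\le\theta_n\le b$ for some $a>0$ and $b<1$.

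(C2) $\beta_n=\beta-\alpha_n$ and $\theta_n=\theta$, where $\beta\in(0,1)$ and $\theta\in[0,1)$.

**Remark 1** The value $\theta=0$ is admissible in Algorithm 1 of [13], and every $\theta\in(0,1)$ is admissible in Algorithm 2. Condition (C1) includes all inertial factors of Algorithm 2, and those of Algorithm 1 when its cap $\tau$ is below $1$.

Our counterexamples use an operator whose derivative is bounded in the sense of (4), uniformly in $d$, but has norm of order $d$ in the Euclidean structure induced by $\phi$. This discrepancy was suggested by the failure of Kato's square root property for accretive operators [8].

Let $\rho_i=c_d2^{-i}$, $1\le i\le d$, with $c_d>0$ chosen so that $\sum\rho_i^2=1$. Put $r_i=\rho_i^{2/p}$. Then $e=(r_i)$ is a unit vector of $\ell_p^d$. The *scaled coordinates* of $x\in\ell_p^d$ and $u\in\ell_q^d$ are
$$(r_i^{p/2-1}x_i)_i\qquad\text{and}\qquad(r_i^{1-p/2}u_i)_i.$$
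In these coordinates the duality pairing is the dot product, both $e$ and $Je$ become $\rho=(\rho_i)$, and $J'(e)=(p-1)I$ on $\rho^\perp$.

Let $P$ be the orthogonal projection onto $\rho^\perp$. Let $V$ be the $d\times d$ matrix with entries $1$ above the diagonal, $1/2$ on it and $0$ below it.

**Lemma 3.1** *There are constants $M,L_0$, depending only on $p$, with the following property. For every $d$ there is a monotone, positively homogeneous operator $T_d$ on $\ell_p^d$, $J$-Lipschitz with constant $L_0$, such that $T_de=0$ and, in scaled coordinates,*
$$(T_dJ^{-1})'(\rho)=(p-1)^{-1}PV+MI\qquad\text{on }\rho^\perp. \tag{7}$$
*Moreover, $T_d$ extends to $\ell_p$ and to $L_p$ as a monotone, positively homogeneous operator with the same constant $L_0$.*

*Proof* We work in a space $L_p(\Omega)$ containing disjoint sets $I_1,\dots,I_d$ of measure one. This covers all three cases, since $L_p[0,1]$ is isometric to $L_p[0,d]$. We identify $\ell_p^d$ and $\ell_q^d$ with the span of the indicators of these sets.

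Fix $\psi\in C_c^\infty((1/2,2))$ with $\psi(1)=0$ and $\psi'(1)=1$. Put
$$\psi_i(s)=\rho_i\psi(s/r_i),\qquad R_i(x)=\frac12\int_{I_i}\psi_i(x)+\sum_{l>i}\int_{I_l}\psi_l(x).$$
Define $Gx=R_i(x)\psi_i'(x)$ on $I_i$, and $Gx=0$ outside these sets. We have
$$|R_i|\lesssim r_i^{p/2},\qquad|\psi_i'|\lesssim r_i^{p/2-1},\qquad|\psi_i''|\lesssim r_i^{p/2-2},$$
and hence $\|Gx\|\lesssim1$.

The Lipschitz constants of $\psi_i\circ j^{-1}$ and $\psi_i'\circ j^{-1}$ are $\lesssim r_i^{1-p/2}$ and $\lesssim r_i^{-p/2}$, respectively. Therefore
$$\|Gx-Gy\|_{L_q(I_i)}\lesssim\sum_{l\ge i}(r_l/r_i)^{1-p/2}\|j(x)-j(y)\|_{L_q(I_l)}.$$
The coefficients equal $2^{-(l-i)(2/p-1)}$ and are summable because $p<2$. Young's convolution inequality gives
$$\|Gx-Gy\|\lesssim\|j(x)-j(y)\|. \tag{8}$$

If $h=x-y$ is bounded and $x_t=y+th$, then
$$\frac d{dt}\langle h,Gx_t\rangle=\frac12\Big(\sum_i\int_{I_i}\psi_i'(x_t)h\Big)^2+\sum_iR_i(x_t)\int_{I_i}\psi_i''(x_t)h^2.$$
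Since $\psi_i''$ is supported where $s\asymp r_i$, we have $|R_i\psi_i''(s)|\lesssim j'(s)$. Integration in $t$, followed by approximation for general $h$, yields
$$\langle x-y,Gx-Gy\rangle\ge-M'\langle x-y,j(x)-j(y)\rangle \tag{9}$$
with $M'$ depending only on $p$.

We now homogenize, in the spirit of Andersen and Ye [2]. Let $\ell(x)=\langle x,Je\rangle$ and $n(x)=1-2\ell(x)$. On the unit sphere, where $J=j$, define
$$F_1x=Gx-\langle x,Gx\rangle Jx,\qquad F_2x=\ell(x)Jx-Je,\qquad F_3x=n(x)_+(Jx-2Je).$$
Extend these maps by positive homogeneity. For unit vectors $x,y$ and $s,t\ge0$, write
$$D=1-\langle y,Jx\rangle\ge0,\qquad D'=1-\langle x,Jy\rangle\ge0,\qquad[F_k]=\langle sx-ty,sF_kx-tF_ky\rangle.$$
Expanding gives
$$\begin{aligned}
[F_1]&=st\big(\langle x-y,Gx-Gy\rangle-\langle x,Gx\rangle D-\langle y,Gy\rangle D'\big),\\
[F_2]&=st\big(\ell(x)D+\ell(y)D'\big),\\
[F_3]&=\big(sn(x)_+-tn(y)_+\big)\big(sn(x)-tn(y)\big)+st\big(n(x)_+D+n(y)_+D'\big).
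\end{aligned}$$
Because $\ell+(1-2\ell)_+\ge1/2$, we get $[F_2]+[F_3]\ge st(D+D')/2$. Also $D+D'=\langle x-y,Jx-Jy\rangle$. By (9) and the bound on $G$, the operator
$$T_d=F_1+M(F_2+F_3)$$
is monotone for some $M$ depending only on $p$.

By (6) and (8), $T_dJ^{-1}$ is bounded and Lipschitz on the dual unit sphere, uniformly in $d$. Its homogeneous extension is therefore Lipschitz, uniformly in $d$.

Finally, $T_d$ maps $\ell_p^d$ into $\ell_q^d$. We have $Ge=0$, and $G'(e)=V$ in scaled coordinates. On $\rho^\perp$ the derivatives of $F_1,F_2,F_3$ at $e$ are $PV$, $(p-1)I$ and $0$. This proves $T_de=0$ and (7). □

The matrix $V/d$ discretizes the Volterra operator $(\mathcal Vf)(s)=\int_s^1f$ on $H=L_2[0,1]$. This operator is compact and quasinilpotent, has dense range, and satisfies $\|\mathcal V\|\le1$ and $\langle f,\mathcal Vf\rangle=\frac12(\int f)^2$. Fix a unit vector $v\in H$ with $\int v=0$.

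The next lemma describes an orbit whose projections jump between the ends of the segment $[-v,v]$. We prescribe the switching pattern and then check its consistency, as in the theory of relay systems [15].

**Lemma 3.2** *Let $\beta\in(0,1)$ and $\theta\in[0,1)$. There are $\Lambda,\kappa>0$ and a periodic sequence $\sigma_n\in\{\pm1\}$ such that, with $A=\Lambda\mathcal V$, the recursion*
$$W_n=(1-\theta)X_n+\theta X_{n-1},\qquad X_{n+1}=(1-\beta)W_n+\beta\big(\sigma_nv+A(W_n-\sigma_nv)\big) \tag{10}$$
*has a periodic solution $(\bar X_n,\bar W_n)$ satisfying*
$$\sigma_n\langle v,(I-A)\bar W_n\rangle\ge1+3\kappa. \tag{11}$$
*There is also $M_1$ such that errors of norm at most $r$, in the two initial values and in each step of (10), change every $X_n$ by at most $M_1r$.*

*Proof* Take $\omega=-1$ if $\theta=0$, and $\omega=\mathrm i$ otherwise. Put
$$\sigma_n=\operatorname{Re}\big((1+\mathrm i)\omega^n\big),\qquad\chi=1-\theta+\theta\bar\omega,\qquad k=(1-\omega/\chi)/\beta.$$
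If $\theta=0$, then $k=2/\beta$. Otherwise
$$k=\frac{|\chi|^2+\theta-\mathrm i(1-\theta)}{\beta|\chi|^2},\qquad\operatorname{Re}k-|\operatorname{Im}k|=\frac{2\theta^2}{\beta|\chi|^2}.$$
In both cases $\operatorname{Re}k>\max\{1,|\operatorname{Im}k|\}$.

In the complexification of $H$, with the pairing extended bilinearly, define
$$W=v-k(k-1+A)^{-1}v,\qquad\text{so that}\qquad(I-A)(W-v)=kW. \tag{12}$$
Then $\bar W_n=\operatorname{Re}((1+\mathrm i)\omega^nW)$ and $\bar X_n=\operatorname{Re}((1+\mathrm i)\omega^nW/\chi)$ solve (10).

Since $\langle v,Av\rangle=0$, we have $\langle v,(I-A)W\rangle=1+k'$, where $k'=k\langle v,W\rangle$. As $(1+\mathrm i)\omega^n=\sigma_n\pm\mathrm i$, the left side of (11) is at least $1+\operatorname{Re}k'-|\operatorname{Im}k'|$.

By accretivity, $\|(k-1+\Lambda\mathcal V)^{-1}\|\le1/(\operatorname{Re}k-1)$. Moreover,
$$(k-1+\Lambda\mathcal V)^{-1}\mathcal Vf=\Lambda^{-1}\big(f-(k-1)(k-1+\Lambda\mathcal V)^{-1}f\big)\to0\qquad(\Lambda\to\infty).$$
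The range of $\mathcal V$ is dense, so these resolvents tend strongly to zero. Thus $k'\to k$, and (11) holds for large $\Lambda$ and some $\kappa>0$.

Since $A$ is quasinilpotent, each spectral value $\zeta$ of the companion operator of (10) satisfies $\zeta^2=(1-\beta)((1-\theta)\zeta+\theta)$. Hence $|\zeta|<1$. The norms of the powers of that operator are therefore summable, which proves the last assertion. □

We next realize this oscillation inside a thin cone, where it pushes the iterates outward along the axis.

**Lemma 3.3** *Assume (C2). There are $\Lambda_0,M_2,d_0>0$ and $\eta\in(0,1)$, depending only on $p,\beta,\theta$, for which the following holds. Let $d\ge d_0$ and $\varepsilon=\exp(-M_2d)$. There are a two-dimensional closed convex cone $C_d\subset\ell_p^d$ and points $x',x''$ of norm at most $2$ with this property. If (2) is run with $C=C_d$, $F=\gamma T_d$, $\gamma>0$, $(x_{N-1},x_N)=(x',x'')$ and*
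$$|\gamma\lambda_nd/\Lambda_0-1|\le\eta,\qquad\alpha_n\le\varepsilon^3\qquad(N\le n<N'), \tag{13}$$
*then $\|x_{N'}\|\ge(1+\varepsilon^3)^{(N'-N)/2}$.*

*Proof* Shift the index so that $N=0$, and put $\Lambda_0=(p-1)\Lambda$. We use scaled coordinates with their Euclidean norm $|\cdot|$. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly in $n$. Constants in $O(\cdot)$ depend only on $p,\beta,\theta$.

**Step 1: linearization.** Every $r_i$ is at least $\exp(-O(d))$. Thus $J$ and $T_dJ^{-1}$ are smooth on a ball of radius $\exp(-O(d))$ about $\rho$, with second derivatives bounded by $\exp(O(d))$. Choose $M_2$ so large that increments of size $O(\varepsilon)$ give Taylor remainders $o(\varepsilon)$ and have size $o(1)$ in the original norms.

Identify $\mathbb R^d$ isometrically with the functions in $H$ that are constant on the intervals $((i-1)/d,i/d]$. The compression of $\mathcal V$ to this space is $V/d$. Let $Q_d$ be the orthogonal projection of $H$ onto $\rho^\perp\subset\mathbb R^d$.

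The unit vector $\rho$ has $L_1$-norm $O(d^{-1/2})$, so it tends weakly to zero. Hence $Q_d\to I$ strongly, and $\|(I-Q_d)\mathcal V\|\to0$ by compactness. Put
$$v_d=\frac{Q_dv}{|Q_dv|},\qquad A_n=\gamma\lambda_n\big((p-1)^{-1}PV+MI\big):\rho^\perp\to\rho^\perp.$$
Then
$$|v_d-v|=o(1),\qquad\|A_n-A\|_{\rho^\perp\to H}\le\Lambda\eta+o(1). \tag{14}$$

Let $C_d$ be the cone generated by $y^\sigma=\rho+\sigma\varepsilon v_d/(p-1)$, $\sigma=\pm1$. We have
$$Jy^\sigma=\rho+\sigma\varepsilon v_d+o(\varepsilon),\qquad\lambda_nFy^\sigma=\sigma\varepsilon A_nv_d+o(\varepsilon).$$

**Step 2: one iteration.** Put $\delta=\kappa/(2+2\Lambda)$ and $\sigma=\sigma_n$. Suppose that $Jw_n=\rho+\varepsilon W$, where $W\in\rho^\perp$ and $|W-\bar W_n|\le2\delta$. Then
$$\xi:=Jw_n-\lambda_nFw_n=\rho+\varepsilon(I-A_n)W+o(\varepsilon).$$
Let $s=(y^\sigma\cdot\xi)/(y^\sigma\cdot Jy^\sigma)=1+o(\varepsilon)$ and $\nu=\xi-sJy^\sigma$. Thus $y^\sigma\cdot\nu=0$ and
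$$\nu=\varepsilon\big((I-A_n)W-\sigma v_d\big)+o(\varepsilon).$$
By (11) and (14), for small $\eta$ and large $d$,
$$\sigma v_d\cdot\nu\ge\varepsilon\big(2\kappa-O(\eta)-o(1)\big)\ge\kappa\varepsilon.$$
It follows that $y^{-\sigma}\cdot\nu<0$ and $\rho\cdot\nu\le-\kappa\varepsilon^2$. Lemma 2.1(i) now gives $y_n=sy^\sigma$. Consequently,
$$Jz_n=\rho+\varepsilon\big(\sigma v_d+A_n(W-\sigma v_d)\big)+o(\varepsilon). \tag{15}$$

We need a finer estimate along the axis. Since $F(te)=0$, monotonicity gives $\langle y_n-te,Fy_n\rangle\ge0$ for every $t>0$. Hence $\rho\cdot Fy_n\le0$. The exact identity $Jz_n=Jw_n-\nu-\lambda_nFy_n$ then yields
$$\rho\cdot Jz_n\ge1+\kappa\varepsilon^2.$$
Together with (15) and $\alpha_n\le\varepsilon^3$, this shows that $g_n:=\rho\cdot Jx_{n+1}$ satisfies, for large $d$,
$$1+\varepsilon^3\le g_n\le1+\varepsilon. \tag{16}$$

**Step 3: induction.** Define $x',x''$ by $Jx_m=\rho+\varepsilon Q_d\bar X_m$ for $m=-1,0$. We claim that
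$$Jx_n=t_n(\rho+\varepsilon X_n),\qquad t_n>0,\quad X_n\in\rho^\perp,\quad|X_n-\bar X_n|\le\delta,\quad|t_{n-1}/t_n-1|\le\sqrt\varepsilon.$$

Assume this up to $n$, and put $t_n'=(1-\theta)t_n+\theta t_{n-1}$. Then $Jw_n=t_n'(\rho+\varepsilon W)$ with $W=(1-\theta)X_n+\theta X_{n-1}+o(1)$. The iteration is positively homogeneous, so Step 2 applies after division by $t_n'$. It gives $t_{n+1}=g_nt_n'$, and therefore
$$|t_n/t_{n+1}-1|\le\theta\sqrt\varepsilon+O(\varepsilon)\le\sqrt\varepsilon.$$

By (14)–(16), $X_{n+1}$ and all its predecessors obey (10) up to errors $O(\eta)+o(1)$. Lemma 3.2 gives $|X_{n+1}-\bar X_{n+1}|\le M_1(O(\eta)+o(1))$. This is at most $\delta$ if we first choose $\eta$ small and then $d_0$ large. The claim follows.

Finally, $t_{-1}=t_0=1$ and $t_{n+1}\ge(1+\varepsilon^3)\min\{t_n,t_{n-1}\}$. Hence $\|x_n\|\ge\langle e,Jx_n\rangle=t_n\ge(1+\varepsilon^3)^{n/2}$. □

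The state required in Lemma 3.3 can be reached from suitable starting points.

**Lemma 3.4** *Assume (C1) and (C2). Let $C\subset\ell_p^d$ be a closed convex cone, and let $F$ satisfy (4) and $F0=0$. Suppose that $\lambda_nL\le(1-\beta)/14$ for all $n$. Given $x',x''$ and $N\ge1$, there are $x_0,x_1$ for which $x_N=x''$ and, if $\theta>0$, also $x_{N-1}=x'$. Their norms are at most $\Gamma^N\max\{\|x'\|,\|x''\|\}$, where $\Gamma$ depends only on $\beta,\theta$.*

*Proof* Regard $w_n,y_n,z_n$ as continuous functions of $u=Jw_n$. Put $l=\lambda_nL$ and $\xi=u-\lambda_nFw_n$. For $s\in[0,1]$ define
$$\Phi_s(u)=(1-\beta)u+s\beta_nJz_n,\qquad\Psi=(1-\beta)\xi+s\beta_nJy_n.$$
Since $C$ is a cone, $\langle y_n,\xi\rangle=\|y_n\|^2$. Thus $\|y_n\|\le\|\xi\|$ and $\|\Phi_s(u)-\Psi\|\le3l\|u\|$.

Pairing $\Psi$ with $y_n$ gives $s\beta_n\|y_n\|\le\|\Psi\|$, so $(1-\beta)\|\xi\|\le2\|\Psi\|$. Therefore
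$$\|\Phi_s(u)\|\ge\Big(\frac{(1-\beta)(1-l)}2-3l\Big)\|u\|\ge\frac{1-\beta}4\|u\|.$$
By homotopy invariance of the Brouwer degree, the map $\Phi_1:Jw_n\mapsto Jx_{n+1}$ is onto. The last inequality bounds its preimages.

Now work backwards from $n=N-1$. Choose a preimage $Jw_n$ of $Jx_{n+1}$. Set $x_n=w_n$ if $\theta=0$, and $Jx_{n-1}=(Jw_n-(1-\theta)Jx_n)/\theta$ otherwise. Each step increases the norm bound by at most a fixed factor. □

When $\theta=0$, the point $x_{N-1}$ has no effect on later iterates, so Lemmas 3.3 and 3.4 can be combined in every case. We call a problem *conic* if it satisfies (A1)–(A3), $C$ is a cone and $F$ is positively homogeneous. Its minimum-norm solution is $0$.

**Theorem 3.5** *Assume (C1) and (C2), and let $L>0$. There are $d_1,\Lambda_1$, depending only on $p,\beta,\theta$, such that in each of the following cases some conic problem and some $x_0,x_1$ give $\|x_n\|\to\infty$:*

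(i) *$E=\ell_p^d$ with $d\ge d_1$, and $\lambda_n=\lambda\ge\Lambda_1/(Ld)$;*

(ii) *$E=\ell_p$ or $E=L_p$, and $\{\lambda_n\}$ is any positive sequence converging to some $\lambda>0$.*

*Proof* Put $\Lambda_1=\Lambda_0L_0$, $\gamma=\Lambda_0/(\lambda d)$, $F=\gamma T_d$ and $C=C_d$. The operator $F$ satisfies (4) with constant $L'=\Lambda_1/(\lambda d)$.

In case (i), $L'\le L$. If $d_1=\max\{d_0,14\Lambda_1/(1-\beta)\}$, then also $\lambda_nL'\le(1-\beta)/14$. In case (ii), choose $d\ge d_0$ so large that both inequalities hold for all $n$.

For large $N$, condition (13) holds for every $n\ge N$. Lemma 3.4, applied with $L'$, provides starting points that reach the state of Lemma 3.3 at time $N$. The norms then grow at least geometrically.

In case (ii) we use the extension from Lemma 3.1. An orbit starting in $\ell_p^d$ remains there and is unchanged. □

**Remark 2** The natural adaptation to (4) of the step-size rule in [13] is
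$$\lambda_{n+1}=\min\Big\{\frac{\mu\|Jw_n-Jy_n\|}{\|Fw_n-Fy_n\|},\ \lambda_n+s_n\Big\},\qquad s_n\ge0,\quad\sum s_n<\infty,$$
with the quotient omitted when its denominator vanishes. Under (C1) and (C2), this rule fails in $L_p$ for every $\mu>0$ and $\lambda_1>0$. Indeed, for $L=\mu/(\lambda_1+\sum s_n)$ it always returns $\lambda_n+s_n$, so Theorem 3.5(ii) applies.

We now bound how slowly the step-sizes may vanish.

**Theorem 3.6** *Assume (C1) and (C2). There is $\Lambda_2$, depending only on $p,\beta,\theta$, with the following property. Suppose that $\{\lambda_n\}\subset(0,1/L]$ is nonincreasing, tends to zero, and satisfies*
$$\lambda_nL\log(1/\alpha_n)\ge\Lambda_2\qquad\text{for all large }n.$$

(i) *For every $k\in\mathbb N$, some conic problem in $L_p$ has an orbit with $\|x_0\|,\|x_1\|\le2^{-k}$ and $\sup_n\|x_n\|\ge k$. The same holds in $\ell_p$.*

(ii) *Some conic problem in $\ell_2(L_p)$ has an unbounded orbit.*

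*Proof* Rescale so that $L=1$. Put
$$\gamma=\frac{1-\beta}{14L_0},\qquad M_3=1+\frac{8M_2\Lambda_0}\gamma,\qquad\Lambda_2=\frac{4M_3}\eta,\qquad N^+=N\lceil\exp(M_3/\lambda_N)\rceil.$$

We first show that
$$\lambda_{N^+}\ge(1-\eta)\lambda_N\qquad\text{for infinitely many }N. \tag{17}$$
Otherwise, start from a large $N_0$ and set $N_{m+1}=N_m^+$. For $N_m\le n\le N_{m+1}$,
$$\log\frac n{N_0}\le2M_3\sum_{i=0}^m\frac1{\lambda_{N_i}}\le\frac{2M_3}{\eta\lambda_{N_m}}\le\frac{\Lambda_2}{2\lambda_n}\le\frac12\log\frac1{\alpha_n}.$$
Thus $\alpha_n\le(N_0/n)^2$, contrary to (C1).

Take a large $N$ as in (17), and let $d=\lceil\Lambda_0/(\gamma\lambda_N)\rceil$ and $\varepsilon=\exp(-M_2d)$. Then $\varepsilon^{-4}\le\exp(M_3/\lambda_N)$. Hence $N^+\ge N\varepsilon^{-4}$, and $\alpha_n\le\exp(-\Lambda_2/\lambda_N)\le\varepsilon^3$ for $n\ge N$. By (17), condition (13) holds with $N'=N^+$.

Lemmas 3.3 and 3.4 give an orbit for $F=\gamma T_d$ and $C=C_d$ with
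$$\|x_0\|,\|x_1\|\le2\Gamma^N,\qquad\|x_{N^+}\|\ge(1+\varepsilon^3)^{N(\varepsilon^{-4}-1)/2}\ge\exp\Big(\frac N{8\varepsilon}\Big).$$
As $N\to\infty$ along (17), we have $\varepsilon\to0$, so the ratio of the second bound to the first tends to infinity. Positive multiples of orbits are orbits. This proves (i).

For (ii), place the $k$th problem from (i), with its starting points, in the $k$th summand of $\ell_2(L_p)$. The direct sum of the operators satisfies (A2) and (A3), and the product of the cones is a closed convex cone. Both $J$ and $\Pi_C$ act componentwise. The resulting orbit has norm at least $\sup$-wise as large as each component orbit, so $\sup_n\|x_n\|\ge k$ for every $k$. □

To prove that these two orders are sharp, we estimate the correction step of (2). In the next two lemmas, $F$ satisfies (A2) and (A3), the points $w,y\in E$ are arbitrary, and
$$Jz=Jy+\lambda(Fw-Fy),\qquad\lambda>0.$$
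The first lemma is a nonlinear relative of the interpolation inequalities for accretive linear operators; compare [6].

**Lemma 3.7** *Let $E$ be quasi-symmetric. If $m\ge1$ is an integer and $12K^2m\lambda L\le1$, then*
$$\phi(y,z)\le\tfrac14\phi(y,w)+c^{-1}4^{-m}\|Jw-Jy\|^2.$$

*Proof* Put $\tau=1/(3L)$ and $\xi_0=w$. The contraction principle in $E^*$ defines points $\xi_k$ by
$$J\xi_k-Jy=\tau(F\xi_{k-1}-F\xi_k).$$
The numbers $b_k=\|J\xi_k-Jy\|$ satisfy $b_k\le(b_{k-1}+b_k)/3$, so $b_k\le2^{-k}b_0$.

Monotonicity gives $\langle\xi_{k-1}-\xi_k,J\xi_k-Jy\rangle\ge0$. By (5), $\phi(\xi_k,y)\le\phi(\xi_{k-1},y)$. Hence $\phi(y,\xi_k)\le K^2\phi(y,w)$ for every $k$.

Let $J\zeta=Jy+2\lambda(F\xi_m-Fy)$. Telescoping expresses $Jz$ as a convex combination:
$$Jz=\Big(\frac12-3m\lambda L\Big)Jy+3\lambda L\sum_{k=1}^mJ\xi_k+\frac12J\zeta.$$
By Lemma 2.1(ii) and (6),
$$\phi(y,z)\le3m\lambda LK^2\phi(y,w)+2c^{-1}\lambda^2L^2b_m^2,$$
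which implies the assertion. □

**Lemma 3.8** *If $E=\ell_p^d$ and $\lambda L\le1$, then $\phi(y,z)\lesssim(\lambda Ld)^2\phi(y,w)$.*

*Proof* Put $u=Jy$, $h=Jw-Jy$ and $\mathcal G=FJ^{-1}$. By continuity and the theorems of Rademacher and Fubini, we may assume that $u\ne0$ and that, for almost every $t\in[0,1]$, the point $u+th$ has no zero coordinate and $\mathcal G$ is differentiable there. Replacing $F$ by $F(r\,\cdot)/r$, we may also assume $\|u\|=1$.

For $u'\neq0$ write $|g|_{u'}^2=\sum|u_i'|^{q-2}g_i^2$. The Hessian $\mathcal H=(J^{-1})'(u')$ of $\frac12\|\cdot\|_q^2$ satisfies
$$|g|_{u'}^2\le\|u'\|^{q-2}g^T\mathcal Hg\le(q-1)|g|_{u'}^2.$$
Taylor's formula for $D(g):=\phi(y,J^{-1}(u+g))$ therefore gives
$$D(g)\asymp|g|_u^2+\|g\|^q\qquad(\|g\|\le1/2). \tag{18}$$

The function $D$ is convex, vanishes at $0$, and is at least $(\|g\|-2)_+^2$. If $\|h\|\ge1/2$, these facts and (18) give $D(h)\gtrsim\|h\|^2$, and the assertion follows from (6). So let $\|h\|<1/2$.

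At a point $u+th$ as above, put $B=\mathcal H^{1/2}\mathcal G'\mathcal H^{-1/2}$. Its eigenvalues have modulus at most $L$. Its symmetric part $B_s$ is positive semidefinite by monotonicity. In the Frobenius norm,
$$\|B\|_F^2=2\|B_s\|_F^2-\operatorname{tr}(B^2)\le2(\operatorname{tr}B)^2+dL^2\le3d^2L^2.$$
Thus $g_t=\mathcal G'(u+th)h$ satisfies $|g_t|_{u+th}\lesssim dL|h|_{u+th}$ and $\|g_t\|\le L\|h\|$. By Hölder's inequality,
$$|g_t|_u^2\lesssim|g_t|_{u+th}^2+\|h\|^{q-2}\|g_t\|^2\lesssim d^2L^2\big(|h|_u^2+\|h\|^q\big).$$
Since $Jz-Jy=\lambda\int_0^1g_t\,dt$, two applications of (18) finish the proof. □

**Theorem 3.9** *Assume (A1)–(A3) and (C1). There are positive constants $c_1=c_1(c,K)$ and $c_2=c_2(p)$ for which the following holds. Suppose that either*

(i) *$E$ is quasi-symmetric and $c_0\le\lambda_nL\log(2/\alpha_n)\le c_1$ for all $n$ and some $c_0>0$; or*

(ii) *$E=\ell_p^d$ and $\lambda_n=\lambda\in(0,c_2/(Ld)]$.*

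*Then $\{x_n\}$ converges strongly to the minimum-norm solution $x^*=\Pi_S(0)$, and*
$$\phi(x^*,x_n)\le\max\{\phi(x^*,x_0),\phi(x^*,x_1),3\|x^*\|^2\}. \tag{19}$$

*Proof* Put $a_n=\phi(x^*,x_n)$ and $\hat a_n=\phi(x^*,w_n)$. By convexity, $\hat a_n\le(1-\theta_n)a_n+\theta_na_{n-1}$. Also
$$\|Jw_n-Jy_n\|^2\le(\|w_n\|+\|y_n\|)^2\le9\big(\|x^*\|^2+\hat a_n+\phi(y_n,w_n)\big).$$

In case (i), apply Lemma 3.7 with $m=\lceil\log_2(6/(\sqrt c\,\alpha_n))\rceil$, which is allowed for all $n$ if $c_1$ is small. In case (ii), apply Lemma 3.8 with $c_2$ small. In both cases $\lambda_nL\le1$ and
$$\phi(y_n,z_n)\le\tfrac12\phi(y_n,w_n)+\tfrac14\alpha_n^2(\|x^*\|^2+\hat a_n). \tag{20}$$

Lemma 2.1(i) and monotonicity give
$$\langle x-y_n,Jw_n-Jz_n\rangle\le\lambda_n\langle x-y_n,Fy_n\rangle\le\lambda_n\langle x-y_n,Fx\rangle,\qquad\forall x\in C. \tag{21}$$
For $x=x^*$ the right side is nonpositive. Combining this with (20) and the identity
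$$\phi(x^*,z_n)=\hat a_n-\phi(y_n,w_n)+\phi(y_n,z_n)+2\langle x^*-y_n,Jw_n-Jz_n\rangle,$$
we obtain
$$\phi(x^*,z_n)\le\hat a_n-\tfrac12\phi(y_n,w_n)+\tfrac14\alpha_n^2(\|x^*\|^2+\hat a_n). \tag{22}$$

Convexity now yields $a_{n+1}\le(1-\alpha_n/2)\hat a_n+\frac32\alpha_n\|x^*\|^2$. This proves (19). By (22), all four sequences in (2) are bounded.

Apply Lemma 2.1(ii) with $u=Jx_{n+1}$ and $h=\alpha_nJx^*$. Using (22), we get $a_{n+1}\le(1-\alpha_n)\hat a_n+\alpha_n\delta_n$, where
$$\delta_n=2\langle x^*-x_{n+1},Jx^*\rangle-\frac a{2\alpha_n}\phi(y_n,w_n)+O(\alpha_n).$$
By Lemma 2.3, it remains to prove $\limsup\delta_n\le0$.

Suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it, $\phi(y_n,w_n)=O(\alpha_n)$. By (6) and Lemma 2.2,
$$\|Jw_n-Jz_n\|\le2\|Jw_n-Jy_n\|=O(\alpha_n^{1/(2K)})=o(\lambda_n).$$
Pass to a further subsequence with $y_n\rightharpoonup\bar y\in C$. Dividing (21) by $\lambda_n$ and using Lemma 2.1(iii), we find $\bar y\in S$.

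Moreover, $\|Jx_{n+1}-Jy_n\|\to0$ along this subsequence, so $x_{n+1}\rightharpoonup\bar y$ by (6). Hence $\delta\le2\langle x^*-\bar y,Jx^*\rangle\le0$, a contradiction. □

**Remark 3** For a conic problem, (19) reads $\|x_n\|\le\max\{\|x_0\|,\|x_1\|\}$. Under the hypotheses of Theorem 3.6, this bound fails in $L_p$ even after multiplication by an arbitrary constant.

## 4 Illustrations

**Example 4.1** The operator (3) is strictly monotone and satisfies (4) with $L=4$. On the ball of radius $2$, the unique solution is $x^*=-(1+\sin\pi s)/4$. Keep the parameters $\alpha_n=1/(n+1)$, $\beta_n=0.9-\alpha_n$ and $\theta_n=0.8$ from [13, Example 4.4], and take
$$\lambda_n=\frac{c_1}{4\log(2n+2)}.$$
Theorem 3.9 gives $x_n\to x^*$ from every starting pair. With the same $\alpha_n,\beta_n,\theta_n$, Theorem 3.5 shows that no constant step-size works for all monotone operators on $L_{5/4}$ with this value of $L$.

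**Example 4.2** Monotonicity cannot be replaced by pseudo-monotonicity in Theorem 3.9(ii). Assume (C1) and (C2) with $\theta<1/2$. On $\ell_p^3$ define
$$Fx=\Big(2+\frac{(Jx)_3}{1+\|x\|}\Big)(x_2-1,\,-x_1,\,0).$$
This is a positive function times a monotone operator, so it is pseudo-monotone. As a function of $u=Jx$, the first factor is bounded and has gradient $O(1/(1+\|u\|))$. The second factor is Lipschitz by (6). Thus (4) holds for some $L$. We show that for every sufficiently small constant $\lambda>0$ there is a segment $C$ on which (2) has a nonconvergent orbit.

Let $\bar x=(1,1,0)$ and $v=(R,0,1)$. Let $C$ have endpoints $y^\pm=\bar x\pm\varepsilon v$. Then $\langle v,Fy\rangle=0$ on $C$, so $S=C$. With $\delta=\|\bar x\|^{2-p}\varepsilon^{p-1}$ and $R$ fixed,
$$Jy^\pm=J\bar x\pm\delta e_3+o(\delta)\qquad(\varepsilon\to0),$$
where $e_1,e_2,e_3$ are the standard basis vectors.

Put $A=\lambda(FJ^{-1})'(J\bar x)$ and $\mathcal H=(J^{-1})'(J\bar x)$. Direct differentiation gives
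$$Ae_3=-\frac{\lambda e_2}{1+\|\bar x\|},\qquad(A^2e_3)_1=-\frac{2\lambda^2\mathcal H_{22}}{1+\|\bar x\|}\ne0.$$

For the moment, set $\alpha_n=0$ and replace the projection step by $y_n=y^{\sigma_n}$, where $\sigma_n=(-1)^n$. If $\lambda L<1$, the map $Jw_n\mapsto Jx_{n+1}$ is a contraction. The recursion therefore has an attracting orbit of period two. The computation in (12) shows that on this orbit $Jw_n=J\bar x+\sigma_n\delta W+o(\delta)$, where
$$k=\frac1\beta\Big(1+\frac1{1-2\theta}\Big)>1,\qquad W=e_3-k(k-1+A)^{-1}e_3.$$
For small $\lambda$,
$$W_1=-k(k-1)^{-3}(A^2e_3)_1+O(\lambda^3)\ne0.$$
Choose $R$ so that $\langle v,W\rangle>0$. For small $\varepsilon$ we then have
$$\sigma_n\langle v,Jw_n-\lambda Fw_n-Jy_n\rangle=k\delta\langle v,W\rangle+o(\delta)>0.$$
By Lemma 2.1(i), the prescribed $y_n$ is the true projection.

Now restore $\alpha_n$, and start on the periodic orbit at a large time $N$. By contractivity, the deviation remains $O(\sup_{n\ge N}\alpha_n)$, so the strict inequality persists. Thus $y_n$ alternates forever, and $x_n$ cannot converge.

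Finally, $C$ is bounded, so $\|Jz_n\|\le\lambda L\|Jw_n\|+O(1)$. If $\lambda L<1-\beta$, Brouwer's theorem shows that each map $Jw_n\mapsto Jx_{n+1}$ is onto. The backward construction in Lemma 3.4 then supplies $x_0,x_1$.

## 5 Conclusions

For monotone operators and $1<p<2$, the scheme of [13] extends to the $J$-Lipschitz class, but in $\ell_p$ and $L_p$ its step-sizes can no longer have a positive limit. Under (C2), the admissible constant step-size in $\ell_p^d$ has exact order $1/(Ld)$ for large $d$. In $\ell_2(L_p)$, the critical order of nonincreasing step-sizes bounded by $1/L$ is $1/(L\log(1/\alpha_n))$.

In $L_p$ itself, we have proved that the logarithmic order is sharp for the a priori bound (19). We have not determined whether vanishing step-sizes above this order can produce a single divergent orbit there.
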